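# Consistent Single-Model Bayesian Network Scores with Near-Optimal Sensitivity for Multi-Relational Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We upgrade penalized-likelihood Bayesian network scores from i.i.d. data to multi-relational data so that the result is again a decomposable score of a *single* model. If the i.i.d. score is locally consistent, so is its upgrade, for relationships of any arity and populations that grow at unrelated rates. Schulte and Gholami left open whether such a score exists, and proposed a two-model comparison, the normalized gain, in its place. We show that their consistency theorem fails when individuals are sampled at random, and we determine exactly when the normalized BIC gain is consistent. The new score also adapts to the dependence among groundings. It finds an edge whose strength exceeds, by a slowly growing factor, both the sampling noise and the penalty for independent groundings. No consistent method can guarantee this at a constant multiple of the noise, and no penalty determined by the sample sizes achieves both our consistency and our sensitivity.

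**keywords:** Model Selection, Statistical-Relational Learning, Bayesian Networks, Exchangeable Arrays

## Introduction

A score for Bayesian network (BN) structures weighs data fit against complexity, at a rate set by the sample size. A relational database has no obvious sample size. With $m$ users and $m$ movies there are $m^2$ user-movie pairs. Depending on the process behind the data, they may carry as much evidence about an edge as $m^2$ independent observations, or as little as $m$.

We seek an upgrade of i.i.d. scores with four properties. The first three come from Schulte and Gholami (n.d.; 2017).

**Generalization** On a single table, the upgrade ranks structures exactly as the original score does.

**Preserving Consistency** A locally consistent i.i.d. score has a locally consistent upgrade.

**Single Model** The upgrade assigns a decomposable score to each structure.

**Sensitivity** Weak edges are found when they stand out from the actual sampling noise.

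Theorem 1 of Schulte and Gholami (n.d.) asserts that their normalized gain preserves consistency and that three natural single-model scores do not. The normalized gain takes the number of groundings as the sample size, and we show that this can make it accept a redundant edge with probability tending to one. Using the smallest population size instead restores consistency. In the user-movie example, however, it raises the detection threshold from about $1/m^2$ to about $1/m$. The difficulty is to obtain all four properties together.

*Approach.* We thin the database in two ways, once by deleting individuals and once by deleting groundings. The difference between the two fitted log-likelihoods measures the overfitting that arises because groundings share individuals. We subtract this difference from the i.i.d. score. On a single table the two operations coincide, and the correction is zero.

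*Contributions.*

1. An upgrade with all four properties (Theorem 1).
2. A lower bound on the sensitivity of every consistent method, for every schema (Theorem 2).
3. An exact consistency condition for the normalized BIC gain, with a class of counterexamples to the earlier theorem (Theorem 3). We also give a negative result for all penalties determined by sample sizes (Proposition 2).

*Paper Organization.* After related work and notation, we define the score. The consistency analysis states and proves the theorems. An analytical evaluation on a two-population schema then compares the methods.

## Related Work

*Relational BN Scores.* The closest work is that of Schulte and Gholami. We keep their class of i.i.d. scores, their criterion of local consistency (Chickering and Meek 2002), and the frequency likelihood of Schulte (2011). Jensen and Neville (2002) observed that linkage and autocorrelation reduce the effective sample size and bias feature selection. The same effect drives our counterexamples.

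*Composite Likelihood and Resampling.* Variance-adjusted criteria exist for composite likelihoods (Varin and Vidoni 2005), with consistency results for independent replicates (Gao and Song 2010). Resampling penalties are also established (Arlot 2009). We borrow two ideas from the resampling literature: small resamples can make selection consistent (Shao 1996), and subsampling can cope with an unknown convergence rate (Bertail, Politis, and Romano 1999).

*Exchangeable Arrays.* Our sampling model is the Aldous–Hoover–Kallenberg model (Kallenberg 2005), which Jaeger and Schulte (2020) connect to sampling from large relational domains. Davezies, D'Haultfœuille, and Guyonvarch (2021) develop its first-order limit theory. For two-way arrays, Menzel (2021) and Le Minh (2026) give inference procedures that adapt to degeneracy, under conditions on the projections. These works calibrate a given statistic. A single-model score must calibrate all edge comparisons through differences of one function of the graph, and we do this at every arity. Our proofs use the decomposition of Hoeffding (1948) and Janson and Nowicki (1991), the block averaging of Hoeffding (1963), and Le Cam's contiguity argument (van der Vaart 1998).

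## Background and Notation

Logarithms are natural, and $|\cdot|$ is the Euclidean norm for vectors. We write $\boldsymbol b^{\beta}=\prod_t b_t^{\beta_t}$. Positive constants $c,C$ may change from line to line and never depend on sample sizes.

### First-Order Bayesian Networks

We fix a **schema**. It has populations $t=1,\dots,\tau$, with $d_t\ge1$ population variables ranging over population $t$, and we put $d=\sum_t d_t$. It also has finitely many **nodes**. A node is a functor applied to population variables, such as $Rating(User,Movie)$, and has a finite domain with at least two values. A **structure** is a directed acyclic graph (DAG) on the nodes.

A score is **decomposable** if it is a sum of terms that each depend on the structure through one node and its parents. It is **score equivalent** if it agrees on Markov equivalent DAGs.

### Relational Data

A **database** $\mathcal D$ of size $\boldsymbol N=(N_1,\dots,N_\tau)$ lists all functor values on $N_t$ individuals from each population $t$. A **grounding** assigns individuals to all $d$ variables. Put
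$$m=\min_t N_t,\qquad n=\prod_t N_t^{d_t}.$$
The **flat table** $\mathcal D^\flat$ has one row of node values for each of the $n$ groundings. Its empirical distribution is $P_{\mathcal D}$, whose marginals are the usual database frequencies. We also regard $\mathcal D^\flat$ as a database whose only population is its set of rows. The i.i.d. case is $d=1$, where $\mathcal D^\flat=\mathcal D$.

Limits are taken along arbitrary sequences of sizes with $m\to\infty$.

### Sampling Model

Give each population an infinite list of individuals. Attach independent uniform variables $\xi_e$ to the finite nonempty sets $e$ of individuals. A **world** $w$ specifies each functor value $\phi(i_1,\dots,i_k)$ as a fixed measurable function of the equality pattern of the arguments and of
$$\big(\xi_{\{i_s:s\in A\}}\big)_{\emptyset\ne A\subseteq\{1,\dots,k\}}.$$
The database consists of the first $N_t$ individuals of each population. Its law is invariant under relabeling within populations, and sub-databases on disjoint sets of individuals are independent.

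An important case is a **finite world**. Here individuals are drawn with replacement from a finite relational structure, using positive probability weights $\mu_t$ on population $t$. Each draw counts as a separate individual.

The **generating distribution** $p=p_w$ is the law of a row whose individuals are distinct. A world is **regular** if rows with repeated individuals also lie in the support of $p$ almost surely. This is automatic if the world is finite, if $p$ is strictly positive, or if every $d_t=1$. Lemma 2 below shows that every world satisfies the assumption $P_{\mathcal D}\to p$ of Schulte and Gholami.

## Relational Model Comparison

### Relational Model Likelihood Scores

The frequency log-likelihood of a structure $G$ is
$$\overline L(G,\mathcal D)=\sum_i\sum_{x_i,\mathbf{pa}_i}P_{\mathcal D}(x_i,\mathbf{pa}_i)\log P_{\mathcal D}(x_i\mid\mathbf{pa}_i).$$
We upgrade i.i.d. scores that, on a table $T$ with $n$ rows, have the form
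$$S(G,T)=n\overline L(G,T)-\sum_i f(k_i(G),n),$$
where $k_i(G)$ counts the parameters of node $i$. BIC has $f(k,n)=\frac k2\log n$, and AIC has $f(k,n)=k$.

Throughout, $G_+$ is a DAG obtained from $G$ by adding an edge $Y\to X$, and $\boldsymbol Z$ is the parent set of $X$ in $G$. Let $\delta(n)$ be the resulting increase in the penalty. Let $I(q)$ be the conditional mutual information of $X$ and $Y$ given $\boldsymbol Z$ under a distribution $q$. Then
$$\overline L(G_+,\mathcal D)-\overline L(G,\mathcal D)=I(P_{\mathcal D}).$$
The edge is **redundant** if $I(p)=0$. A **gain function** is any statistic $\Delta(G,G_+,\mathcal D)$. It accepts the edge when positive and rejects it when negative. The gain of a score is its value at $G_+$ minus its value at $G$.

### The Thinned Score

For a real vector $\boldsymbol s$ with entries at least 1, let $\mathrm{Box}(\boldsymbol s)$ be the set of integer vectors $\boldsymbol b$ with $s_t/2\le b_t\le s_t$ for all $t$.

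To **thin** a database by a positive integer $\lambda$, draw $\boldsymbol b$ uniformly from $\mathrm{Box}(\boldsymbol N/\lambda)$. Then keep a uniformly random set of $b_t$ individuals from each population. Let $\overline L_\lambda(G,\mathcal D)$ be the expectation, given $\mathcal D$, of $\overline L$ on the thinned database. Applied to $\mathcal D^\flat$, this operation keeps between $n/(2\lambda)$ and $n/\lambda$ random rows.

The **thinned score** is
$$S^{\uparrow}(G,\mathcal D)=\frac1nS(G,\mathcal D^\flat)-\Big[\overline L_\lambda(G,\mathcal D)-\overline L_\lambda(G,\mathcal D^\flat)\Big].\tag{1}$$

Write $q_0=P_{\mathcal D}$. Write $q_1$ for the frequencies in the thinned flat table, and $q_2$ for those in the thinned database. The gain of $S^\uparrow$ is
$$\Delta^\uparrow=I(q_0)+E[I(q_1)\mid\mathcal D]-E[I(q_2)\mid\mathcal D]-\frac{\delta(n)}n.\tag{2}$$

### Comparison Scores

A **fixed-penalty gain** has the form $I(P_{\mathcal D})-\theta(\boldsymbol N)$. The threshold $\theta$ may depend on the two structures, but depends on the data only through $\boldsymbol N$.

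Let $d_t^+$ count the variables of population $t$ that occur in $X,Y,\boldsymbol Z$, and put $n_+=\prod_tN_t^{d_t^+}$. The **normalized gain** of Schulte and Gholami has $\theta=\delta(n_+)/n_+$. The **smallest-population gain** has $\theta=\delta(m)/m$.

## Consistency Analysis

**Definition 1** *A gain function, or a score, is **locally consistent** in a world if, with probability tending to one, it rejects each redundant edge and accepts each other edge.*

**Proposition 1** *The score $S$ is locally consistent for all i.i.d. distributions if and only if $\delta(n)\to\infty$ and $\delta(n)/n\to0$ for every edge addition.*

*Proof.* Under the uniform distribution, $2nI(P_{\mathcal D})$ has a chi-squared limit with positive degrees of freedom. Rejection with probability tending to one therefore forces $\delta(n)\to\infty$. Acceptance for arbitrarily small $I(p)>0$ forces $\delta(n)/n\to0$. Conversely, $I(P_{\mathcal D})\to I(p)$, and Lemma 1(ii) below gives $I(P_{\mathcal D})=O_P(1/n)$ when $I(p)=0$. ∎

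Call $\lambda=\lambda(\boldsymbol N)$ **admissible** if
$$\lambda\to\infty,\qquad\lambda\le\sqrt m,\qquad\lambda=o(\delta(n))\ \text{ for every edge addition.}$$
By Proposition 1, every consistent $S$ has admissible choices, and they may diverge as slowly as desired.

To describe sensitivity, we measure dependence by the vector $Q(q)$ with coordinates
$$Q_{xyz}(q)=q(x,y,z)\,q(z)-q(x,z)\,q(y,z).$$
It vanishes exactly when $I(q)=0$.

**Definition 2** *For a database of size $\boldsymbol b$ from world $w$, let $v_w(\boldsymbol b)=E|Q(P_{\mathcal D})-Q(p)|^2$. The **noise level** $\nu_w(\boldsymbol s)$ is the average of $v_w$ over $\mathrm{Box}(\boldsymbol s)$.*

The noise level $\nu_w(\boldsymbol N)$ is always $O(1/m)$, and it is $O(1/n)$ when the rows are independent. Its reciprocal acts as an effective sample size. It depends on the edge and on the world, and the score is not told its value.

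**Theorem 1** *Let $S$ be locally consistent for i.i.d. data, and let $\lambda$ be admissible.*

*(a) $S^\uparrow$ is a decomposable single-model score. It is score equivalent if $S$ is, and it equals $S/n$ on i.i.d. data.*

*(b) $S^\uparrow$ is locally consistent in every regular world.*

*(c) Suppose $\log n=o(\sqrt m)$. Let the regular world $w$ vary with $\boldsymbol N$, with all nonzero probabilities $p_w(x,y,z)$ at least some constant $\eta>0$. If*
$$\frac{I(p_w)}{\lambda^{4d}\,\nu_w(\boldsymbol N)+\delta(n)/n}\to\infty,\tag{3}$$
*then $S^\uparrow$ accepts the edge with probability tending to one.*

The term $\delta(n)/n$ in (3) is the threshold that $S$ itself would apply to $n$ independent rows. The next theorem shows that no method avoids the noise term.

**Theorem 2** *Let $w$ be any finite world in which the edge is redundant and $v_w$ is not identically zero. Let $K>0$. There are finite worlds $w_{\boldsymbol N}$ on the same relational structure, with weights converging to those of $w$, such that:*

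*(a) for large $m$, $\;I(p_{w_{\boldsymbol N}})>K\max\{\nu_w(\boldsymbol N),\nu_{w_{\boldsymbol N}}(\boldsymbol N)\}$;*

*(b) every gain function that is locally consistent in $w$ rejects the edge in $w_{\boldsymbol N}$ with probability tending to one.*

By a diagonal argument over $K$, each consistent method misses the edge along some sequence of worlds with $I/\nu\to\infty$. A diverging factor in front of the noise level is therefore necessary. In Theorem 1 that factor can diverge arbitrarily slowly.

**Theorem 3** *Let the edge be redundant in a regular world $w$.*

*(a) The normalized BIC gain rejects it with probability tending to one, along every sequence of sizes, if and only if $\nu_w(\boldsymbol N)=O(1/n_+)$.*

*(b) Suppose $X$ and $Y$ are unary terms in a variable $\mathbb A$, which is the only variable of its population, and $\boldsymbol Z$ involves another variable. Suppose $p(x,y,z)$ is strictly positive and all $N_t=m$. Then the normalized BIC and AIC gains accept the edge with probability tending to one.*

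*Example.* Take four equally likely users, one for each combination of binary $Age$ and $Gender$. Take two equally likely movies, one rated high by everyone and the other rated low. Sample $m$ users and $m$ movies with replacement. The three nodes are independent under $p$. Yet if $Rating(User,Movie)$ is a parent of $Age(User)$, the normalized BIC gain adds $Gender(User)\to Age(User)$ with probability tending to one. Since BIC is consistent for i.i.d. data, the positive half of Schulte and Gholami's Theorem 1 does not hold under its stated sampling assumption.

At the noise level where the normalized gain is valid, the thinned score matches its rate. Suppose $\nu_w=O(1/n_+)$, the population sizes are polynomially related, and $\lambda^{4d}\le\log n$. Then (3) holds for BIC as soon as $I(p_w)\gg(\log n_+)/n_+$, which is the order of the normalized gain's own threshold.

### Information and Frequencies

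In the lemmas and in the proofs of the theorems, distributions are marginalized to $(X,Y,\boldsymbol Z)$. On this simplex, $Q$ is Lipschitz, and $I$ is bounded and uniformly continuous. We drop the subscript $w$ when it is clear.

**Lemma 1** *(i) Every $q$ satisfies $I(q)\ge\frac12|Q(q)|^2$.*

*(ii) Let the nonzero probabilities of $p$ be at least $\eta$, and let $I(p)<\eta^4/2$. Let $q$ be supported within the support of $p$, with $|q-p|\le\eta/2$. With $R=|Q(q)-Q(p)|$,*
$$|I(q)-I(p)|\le C_\eta\Big(I(p)\,|q-p|+\sqrt{I(p)}\,R+R^2\Big).$$

*Proof.* Put $\tilde q(x,y,z)=q(x,z)q(y,z)/q(z)$, taken to be zero if $q(z)=0$. Then $I(q)=\mathrm{KL}(q\|\tilde q)$ and $Q_{xyz}(q)=q(z)\,(q-\tilde q)(x,y,z)$. Pinsker's inequality gives (i).

For (ii), a cell with $p(x,y,z)=0<p(x,z)p(y,z)$ would give $|Q(p)|\ge\eta^2$. By (i), this contradicts $I(p)<\eta^4/2$. Hence $q$ and $\tilde q$ both have exactly the support of $p$.

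The function $\psi(u)=(u\log u-u+1)/(u-1)^2$ extends smoothly to $(0,\infty)$. Summing over the support,
$$I(q)=\sum_{x,y,z}W_{xyz}(q)\,Q_{xyz}(q)^2,\qquad W_{xyz}(q)=\frac{\psi\big(q(x,y,z)/\tilde q(x,y,z)\big)}{q(z)^2\,\tilde q(x,y,z)}.$$
The weights $W$ are bounded and Lipschitz on the distributions with this support whose nonzero entries are at least $\eta/2$. Subtracting the same identity for $p$ gives
$$|I(q)-I(p)|\le C_\eta\big(|q-p|\,|Q(p)|^2+|Q(p)|\,R+R^2\big).$$
Now apply (i) to $p$. ∎

**Lemma 2** *Let $\lambda\le\sqrt m$. Uniformly over worlds,*
$$E|q_0-p|^2\le C/m,\qquad E|q_1-q_0|^2\le2\lambda/n,$$
*and for each $\epsilon>0$ and $j=0,1,2$,*
$$P(|q_j-p|>\epsilon)\le C_\epsilon e^{-c_\epsilon\sqrt m}.$$

*Proof.* Order the individuals, and group the variables $\xi_e$ by the last member of $e$. Changing the group of an individual from population $t$ alters at most a fraction $d_t/N_t$ of the rows. The squares of these fractions sum to at most $d^2/m$. By the bounded differences inequality (McDiarmid 1989), a coordinate of $q_0$ deviates from its mean by more than $a$ with probability at most $2e^{-2ma^2/d^2}$.

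At most a fraction $d^2/m$ of the rows repeat an individual, so that mean is within $d^2/m$ of the corresponding coordinate of $p$. Both claims about $q_0$ follow, with tail bound $C_\epsilon e^{-c_\epsilon m}$.

Given its size, the thinned database is distributed as a database from the same world. All its populations have size at least $\sqrt m/2$, so the tail bound for $q_2$ follows.

Given $\mathcal D$, the distribution $q_1$ comes from at least $n/(2\lambda)\ge\sqrt m/2$ rows drawn without replacement. The variance formula and the inequality of Hoeffding (1963) for such samples give the remaining claims. ∎

### Scaling of the Noise

The next lemma says that thinning inflates the noise by a diverging but controlled factor, in every world. The expansion of $v$ can have terms of both signs. Drawing the sizes from a box prevents them from cancelling.

**Lemma 3** *In each world,*
$$v(\boldsymbol b)=\sum_\beta c_\beta\boldsymbol b^{-\beta},$$
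*where $\beta$ ranges over nonzero integer vectors with $0\le\beta_t\le4d_t$. Put $V(\boldsymbol s)=\sum_\beta|c_\beta|\boldsymbol s^{-\beta}$. There are $c,C,s_0$, depending only on the schema, such that for $\min_ts_t\ge s_0$,*
$$cV(\boldsymbol s)\le\nu(\boldsymbol s)\le\max_{\boldsymbol b\in\mathrm{Box}(\boldsymbol s)}v(\boldsymbol b)\le CV(\boldsymbol s).\tag{4}$$
*Consequently, for large $m$ and $1\le\lambda\le\sqrt m$,*
$$c\lambda\,\nu(\boldsymbol N)\le\nu(\boldsymbol N/\lambda)\le C\lambda^{4d}\,\nu(\boldsymbol N).\tag{5}$$

*Proof.* Write $Q(q)=B(q,q)$ with $B$ bilinear. Let $B_{gg'}$ be its value at the point masses on the rows of groundings $g$ and $g'$. With $n_{\boldsymbol b}=\prod_tb_t^{d_t}$,
$$Q(P_{\mathcal D})=n_{\boldsymbol b}^{-2}\sum_{g,g'}B_{gg'},\tag{6}$$
and so
$$v(\boldsymbol b)=n_{\boldsymbol b}^{-4}\sum_{g_1,\dots,g_4}E\big\langle B_{g_1g_2}-Q(p),\,B_{g_3g_4}-Q(p)\big\rangle.$$
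Each expectation depends only on the equality pattern among the individuals in $g_1,\dots,g_4$. A pattern with $k_t\le4d_t$ distinct individuals from population $t$ occurs $\prod_tb_t(b_t-1)\cdots(b_t-k_t+1)$ times. This gives the expansion. Its constant term is zero because $v\to0$ by Lemma 2.

For $\boldsymbol b\in\mathrm{Box}(\boldsymbol s)$, put $u_t=s_t/b_t\in[1,2]$. Then $v(\boldsymbol b)=\pi(\boldsymbol u)$, where $\pi(\boldsymbol u)=\sum_\beta c_\beta\boldsymbol s^{-\beta}\boldsymbol u^\beta$. The coefficients of $\pi$ have $\ell_1$ norm $V(\boldsymbol s)$, so $v(\boldsymbol b)\le2^{4d}V(\boldsymbol s)$.

Since $v\ge0$, the noise level $\nu(\boldsymbol s)$ is the box average of $|\pi|$. Suppose the first inequality of (4) failed for every $c$ and $s_0$. Then there would be polynomials $\pi_k$ of degree at most $4d$ and coefficient norm 1, and boxes with $\min_t s_t\to\infty$, over which the average of $|\pi_k|$ tends to zero. A subsequence converges to a polynomial $\pi_\infty$ of coefficient norm 1. Convergence of Riemann sums gives
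$$\int_{[1/2,1]^\tau}|\pi_\infty(1/a_1,\dots,1/a_\tau)|\,d\boldsymbol a=0,$$
which is impossible for a nonzero polynomial. This proves (4).

Finally, $1\le\sum_t\beta_t\le4d$ gives $\lambda V(\boldsymbol N)\le V(\boldsymbol N/\lambda)\le\lambda^{4d}V(\boldsymbol N)$, and (5) follows. ∎

**Lemma 4** *For each world there is a constant $C_w$ such that, at every size $\boldsymbol b$ with all $b_t\ge2d_t$,*
$$E|Q(P_{\mathcal D})|^4\le C_w\big(E|Q(P_{\mathcal D})|^2\big)^2.$$

*Proof.* It suffices to treat one coordinate $H$ of $Q(P_{\mathcal D})$. We take the same coordinate of each $B_{gg'}$. For a set $J$ of individuals, let $\mathcal F_J=\sigma(\xi_e:e\subseteq J)$, and define
$$\Pi_J=\sum_{J'\subseteq J}(-1)^{|J\setminus J'|}E[\,\cdot\mid\mathcal F_{J'}],\qquad H_J=\Pi_JH.$$
Möbius inversion gives $H=\sum_JH_J$. Conditioning on $\mathcal F_J$ and then on $\mathcal F_{J'}$ is the same as conditioning on $\mathcal F_{J\cap J'}$. Therefore
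$$E[H_J\mid\mathcal F_{J'}]=0\quad\text{unless }J\subseteq J'.\tag{7}$$
In particular, the $H_J$ are orthogonal. For the same reason, $\Pi_JB_{gg'}=0$ unless every member of $J$ occurs in $g$ or $g'$. So only sets with $j_t\le2d_t$ members from each population $t$ contribute.

Fix such a type $\boldsymbol j=(j_t)$. The $H_J$ of this type are identically distributed. Let $J_0$ consist of the first $j_t$ individuals of each population. Relabeling individuals outside $J_0$ does not change $\Pi_{J_0}B_{gg'}$. By (6), $H_{J_0}$ therefore lies in the span of those $\Pi_{J_0}B_{gg'}$ for which $g,g'$ use only the first $2d_t$ individuals of each population.

This span is a finite-dimensional space of bounded random variables, and it does not depend on $\boldsymbol b$. Its $L^4$ and $L^2$ norms are equivalent. Hence $EH_J^4\le C_w\sigma^4$, where $\sigma^2=EH_J^2$.

Let $T_{\boldsymbol j}$ be the sum of the $M=\prod_t\binom{b_t}{j_t}$ terms of type $\boldsymbol j$, so that $ET_{\boldsymbol j}^2=M\sigma^2$. By (7), $E[H_{J_1}H_{J_2}H_{J_3}H_{J_4}]=0$ if some individual lies in exactly one of the four sets: condition on the $\sigma$-field of the union of the other three. Each remaining quadruple involves at most $2j_t$ individuals of population $t$. There are at most $C\boldsymbol b^{2\boldsymbol j}\le CM^2$ such quadruples. Hölder's inequality gives
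$$ET_{\boldsymbol j}^4\le C_wM^2\sigma^4=C_w(ET_{\boldsymbol j}^2)^2\le C_w(EH^2)^2.$$
Sum over the boundedly many types, using the triangle inequality in $L^4$. ∎

### Consistency and Sensitivity of the Thinned Score

*Proof of Theorem 1.* **(a)** On any database, $\overline L$ is the maximized log-likelihood of an empirical distribution, so it is decomposable and score equivalent. Expectations and linear combinations keep both properties. If $d=1$, then $\mathcal D^\flat=\mathcal D$ and the bracket in (1) vanishes.

**(b)** Lemma 2 and uniform continuity give $E|I(q_j)-I(p)|\to0$ for $j=0,1,2$. Since $\delta(n)/n\to0$, equation (2) yields
$$E|\Delta^\uparrow-I(p)|\to0\quad\text{uniformly over worlds.}\tag{8}$$
This settles edges with $I(p)>0$.

Now let $I(p)=0$, so that $Q(p)=0$. Let $\eta$ be the least nonzero probability of $p$, and put
$$\nu'=\nu(\boldsymbol N/\lambda),\qquad r=\nu'+\delta(n)/n.$$
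For large $m$ we have $r>0$. Constants may now depend on the world.

*The first two terms of (2) are $o_P(r)$.* Let $\mathcal E$ be the event $|q_0-p|\le\eta/4$. It is determined by $\mathcal D$, and its probability tends to one. By regularity, $q_0$ and $q_1$ are supported within the support of $p$. On $\mathcal E$,
$$I(q_0)+I(q_1)\le C\big(|Q(q_0)|^2+|q_1-q_0|^2\big).$$
If $|q_1-q_0|\le\eta/4$, this follows from Lemma 1(ii) and the Lipschitz property of $Q$. Otherwise it holds because $I$ is bounded. Lemmas 2 and 3 and admissibility then give
$$E\big[1_{\mathcal E}\,(I(q_0)+I(q_1))\big]\le C\Big(v(\boldsymbol N)+\frac\lambda n\Big)\le C\Big(\frac{\nu'}\lambda+\frac\lambda n\Big)=o(r).$$
Markov's inequality proves the claim.

*The subtracted expectation is at least $\nu'/4$ with probability tending to one.* Put $U=E[|Q(q_2)|^2\mid\mathcal D]$. Then $EU=\nu'$, and $E[I(q_2)\mid\mathcal D]\ge U/2$ by Lemma 1(i).

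To bound the variance of $U$, draw $\lambda$ independent uniform size vectors from $\mathrm{Box}(\boldsymbol N/\lambda)$. Their sum is at most $\boldsymbol N$. Shuffle each population and cut off consecutive blocks of these sizes. This produces $\lambda$ disjoint sub-databases, with frequencies $q^{(1)},\dots,q^{(\lambda)}$.

Given $\mathcal D$, each $q^{(k)}$ has the law of $q_2$. Hence $U$ is the conditional expectation of $\lambda^{-1}\sum_k|Q(q^{(k)})|^2$ given $\mathcal D$. Unconditionally the $q^{(k)}$ are i.i.d., because their sizes are independent and their individuals are disjoint. Conditional expectation does not increase variance, so Lemma 4 and (4) give
$$\operatorname{Var}U\le\frac{E|Q(q_2)|^4}\lambda\le\frac C\lambda\max_{\boldsymbol b\in\mathrm{Box}(\boldsymbol N/\lambda)}v(\boldsymbol b)^2\le\frac{C\nu'^2}\lambda.$$
By Chebyshev's inequality, $P(U<\nu'/2)\le C/\lambda$. If $\nu'=0$, this holds trivially.

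Combining the two claims, with probability tending to one,
$$\Delta^\uparrow\le\frac r8-\frac{\nu'}4-\frac{\delta(n)}n\le-\frac r8<0.$$

**(c)** Along any subsequence with $I(p)\ge\eta^4/2$, the result follows from (8). So assume $I(p)<\eta^4/2$. Put $e_j=E|Q(q_j)-Q(p)|^2$. Lemmas 2 and 3 hold uniformly over worlds, and give
$$e_0\le C\nu(\boldsymbol N),\qquad e_1\le C\big(\nu(\boldsymbol N)+\lambda/n\big),\qquad e_2=\nu(\boldsymbol N/\lambda)\le C\lambda^{4d}\nu(\boldsymbol N).$$
By (3) and admissibility, each $e_j$ is $o(I(p))$.

Apply Lemma 1(ii) when $|q_j-p|\le\eta/2$, and use the boundedness of $I$ otherwise. This gives
$$E|I(q_j)-I(p)|\le C_\eta\Big(I(p)\,E|q_j-p|+\sqrt{I(p)\,e_j}+e_j+e^{-c_\eta\sqrt m}\Big).$$
Here $E|q_j-p|\to0$. For large $m$ we also have $e^{-c_\eta\sqrt m}\le1/n=o(I(p))$. So the right side is $o(I(p))$. Since $\delta(n)/n=o(I(p))$, equation (2) shows that $\Delta^\uparrow/I(p)\to1$ in probability. ∎

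*Computation.* Each expectation in (1) may be replaced by an average over $\ell$ independent thinnings, shared by all structures, with $\ell\to\infty$ at any rate. All first-moment bounds above are unchanged, and $\operatorname{Var}U$ grows by at most $C\nu'^2/\ell$. Theorem 1 therefore holds for this version too.

Because $S^\uparrow$ scores single models, we can also identify its global maximizers.

**Corollary 1** *Under the assumptions of Theorem 1, let $S$ be score equivalent and the world regular. Suppose the conditional independencies of $p$ are exactly those of a DAG $G^*$. With probability tending to one, the maximizers of $S^\uparrow$ are exactly the DAGs Markov equivalent to $G^*$.*

*Proof.* Sum (8) over edge additions starting from the empty graph. This shows that $S^\uparrow(G,\mathcal D)-S^\uparrow(G^*,\mathcal D)$ converges in probability to minus the divergence of $p$ from the model $G$. The limit is negative unless $p$ factorizes according to $G$.

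If $p$ does factorize, every independence implied by $G$ is implied by $G^*$. In that case Chickering (2002, Theorem 4) gives a sequence of DAGs from $G^*$ to $G$ in which each step adds an edge or reverses a covered edge. Covered reversals preserve the equivalence class, and hence the score. Each added edge is redundant by the local Markov property, so it lowers the score with probability tending to one. At least one addition occurs unless $G$ is equivalent to $G^*$. Take a union bound over the finitely many comparisons. ∎

### The Limit of Sensitivity

*Proof of Theorem 2.* Keep the finite relational structure fixed. The generating distribution $p_{\mu'}$ is a polynomial of degree at most $d$ in the weights $\mu'$. Moreover $P_{\mathcal D}=p_{\hat\mu}$, where $\hat\mu$ lists the empirical distributions of the draws.

Let $\mu$ be the weights of $w$. Let $\mathcal U$ be the space of perturbations $u=(u_t)$ in which each vector $u_t$ sums to zero. For a constant $\rho\ge1$, define
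$$\mu^u_t=\mu_t+\rho\,u_t/\sqrt{N_t},\qquad F(u)=Q(p_{\mu^u}),\qquad M=\max_{|u|\le1}|F(u)|.$$
The polynomial $F$ has degree at most $2d$. It is not identically zero, since otherwise $v_w\equiv0$. Thus $M>0$.

Let $u^*$ attain the maximum, and let $w_{\boldsymbol N}$ have weights $\mu^{u^*}$. These converge to $\mu$, so they are positive for large $m$. By Lemma 1(i),
$$I(p_{w_{\boldsymbol N}})\ge M^2/2.$$

All norms on polynomials of degree at most $2d$ on $\mathcal U$ are equivalent. The coefficients of $F$ are therefore at most $CM$, with $C$ independent of $\rho$ and $\boldsymbol N$. Hence
$$|F(u+\zeta)-F(u)|\le CM\,|\zeta|\,(1+|\zeta|)^{2d}\qquad(|u|\le1,\ \zeta\in\mathcal U).$$

Take $u\in\{0,u^*\}$, and draw a database of size $\boldsymbol b\in\mathrm{Box}(\boldsymbol N)$ with weights $\mu^u$. Then $\hat\mu=\mu^{u+\zeta}$, where $\rho\,\zeta_t=\sqrt{N_t}\,(\hat\mu_t-\mu_t^u)$. Since $b_t\ge N_t/2$, Hoeffding's inequality bounds every moment of $\rho|\zeta|$, independently of $\rho$, $\boldsymbol b$ and $\boldsymbol N$. It follows that $v_w(\boldsymbol b)$ and $v_{w_{\boldsymbol N}}(\boldsymbol b)$ are both at most $CM^2/\rho^2$. Choosing $\rho^2>2CK$ proves (a).

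Let $\Lambda$ be the likelihood ratio of the draws under $w_{\boldsymbol N}$ relative to $w$, at size $\boldsymbol N$. With $\mu_{\min}$ the least weight in $w$,
$$E_w\Lambda^2=\prod_t\Big(1+\frac{\rho^2}{N_t}\sum_a\frac{u_t^*(a)^2}{\mu_t(a)}\Big)^{N_t}\le e^{\rho^2/\mu_{\min}}.$$
By the Cauchy–Schwarz inequality, any gain function $\Delta$ that is locally consistent in $w$ satisfies
$$P_{w_{\boldsymbol N}}(\Delta\ge0)\le\big(E_w\Lambda^2\cdot P_w(\Delta\ge0)\big)^{1/2}\to0.\qquad∎$$

### Consistency of the Normalized Gain

*Proof of Theorem 3.* **(a)** The BIC threshold $\theta$ is a positive constant times $(\log n_+)/n_+$. If $\nu(\boldsymbol N)=O(1/n_+)$, then Lemmas 1–3 give $I(P_{\mathcal D})=O_P(1/n_+)$, so the edge is rejected with probability tending to one.

Conversely, Lemma 4 and the Paley–Zygmund inequality give
$$P\big(|Q(P_{\mathcal D})|^2\ge v(\boldsymbol N)/2\big)\ge c_w>0.$$
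On this event, $I(P_{\mathcal D})\ge v(\boldsymbol N)/4$. Rejection with probability tending to one along every sequence therefore forces $v(\boldsymbol N)\le4\theta(\boldsymbol N)$ whenever $m$ is large. Averaging over a box and using (4) gives
$$V(\boldsymbol N)\le C(\log n_+)/n_+.$$
Let one $N_t$ tend to infinity while the others stay fixed and large. This shows that $\beta_t\ge d_t^+$ whenever $c_\beta\ne0$. As this holds for each $t$, we get $V(\boldsymbol N)=O(1/n_+)$, and (4) completes the proof.

**(b)** Fix a cell $(x,y,z)$, and define a function of a row by
$$h=p(z)\,1[\boldsymbol Z=z]\,\big(1[X=x]-p(x\mid z)\big)\big(1[Y=y]-p(y\mid z)\big).$$
Conditional independence gives $E_ph=0$. Expanding the quadratic $Q_{xyz}$ at $p$ gives $Q_{xyz}(q)=E_qh+O(|q-p|^2)$.

Let $H$ be the average of $h$ over the rows with distinct individuals. The other rows form a fraction $O(1/m)$ of the table, so Lemma 2 yields
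$$Q_{xyz}(P_{\mathcal D})=H+O_P(1/m).$$

Decompose $H=\sum_JH_J$ as in Lemma 4. We have $H_\emptyset=0$, and $H_J=0$ for $|J|>d$. Only a fraction $O(m^{-|J|})$ of the rows contain $J$, so $|H_J|\le Cm^{-|J|}$. By orthogonality, the terms with $|J|\ge2$ have total variance $O(m^{-2})$.

The term of a single individual $i$ from population $t$ is $h_t(\xi_{\{i\}})/m$. Here $h_t$ is the sum, over the variables of population $t$, of the conditional mean of $h$ given the $\xi$ of the individual assigned to that variable. Each $h_t$ is bounded, centered and independent of $m$. The central limit theorem gives
$$\sqrt m\,Q_{xyz}(P_{\mathcal D})\Rightarrow\mathcal N(0,\sigma^2),\qquad\sigma^2=\sum_tEh_t^2.$$

For the population of $\mathbb A$ we have $h_t=E[h\mid\xi_{\mathbb A}]$. Both $X$ and $Y$ are functions of $\xi_{\mathbb A}$, so
$$E\big[h_t\,1[X=x,Y=y]\big]=p(z)\,p(x,y,z)\,\big(1-p(x\mid z)\big)\big(1-p(y\mid z)\big)>0.$$
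Thus $\sigma>0$. By Lemma 1(i), $mI(P_{\mathcal D})$ is bounded below by a variable whose limit law is $\sigma^2\chi_1^2/2$. On the other hand, $n_+\ge m^2$, so $m\theta\to0$ for both BIC and AIC. The edge is accepted with probability tending to one. ∎

## Evaluation

We compare the methods analytically on a schema with two populations of size $m$ and two binary nodes, $X(\mathbb A,\mathbb B)$ and $Y(\mathbb A,\mathbb B)$. Even here, no choice of fixed penalty can replace thinning.

**Proposition 2** *Consider worlds in which the $m^2$ rows are i.i.d. with uniform marginals, and*
$$(\log m)/m^2\ll I(p)\le1/m.$$
*Every fixed-penalty gain that is locally consistent in all finite worlds rejects $Y\to X$ in these worlds with probability tending to one. Thinned BIC with $\lambda=\lfloor(\log m)^{1/8}\rfloor$ accepts it with probability tending to one.*

*Proof.* First consider the finite world in which $X$ and $Y$ are independent fair bits determined by $\mathbb A$ alone. There $2mI(P_{\mathcal D})\Rightarrow\chi^2_1$, so consistency forces $m\theta\to\infty$.

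Worlds with i.i.d. rows are obtained by letting row $(a,b)$ depend only on $\xi_{\{a,b\}}$. They have $\nu=O(1/m^2)$. In the stated range their cell probabilities tend to $1/4$ and (3) holds, so Theorem 1(c) gives acceptance by thinned BIC. The proof of that part also shows that $I(P_{\mathcal D})/I(p)\to1$ in probability. Hence $I(P_{\mathcal D})\le2/m<\theta$ with probability tending to one. ∎

| Upgrade of BIC | Consistent in every world of this schema | Order of detection threshold with i.i.d. rows |
|---|---|---|
| Normalized gain | No | $(\log m)/m^2$ |
| Smallest-population gain | Yes | $(\log m)/m$ |
| Thinned score | Yes | $(\log m)/m^2$ |

Table 1: Three upgrades on the two-population schema. The normalized gain violates the necessary condition $m\theta\to\infty$. The smallest-population gain is consistent because Lemmas 1 and 2 give $I(P_{\mathcal D})=O_P(1/m)$ for a redundant edge.

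## Conclusions

Consistent relational structure learning does not require a two-model gain function. The thinned score reduces exactly to the i.i.d. score, preserves local consistency and score equivalence, and adapts to the effective sample size of each edge comparison. The normalized BIC gain is consistent only when the groundings are, in order of magnitude, no noisier than independent observations.

These results are asymptotic, for a fixed schema, and we report no experiments. Consistency holds in each fixed regular world, and we do not claim it uniformly over worlds. The sensitivity guarantee requires the nonzero cell probabilities to stay bounded below, and the lower bound is proved around finite worlds. Relationships whose density vanishes as the populations grow remain to be treated.

## References

Arlot, S. 2009. Model selection by resampling penalization. *Electronic Journal of Statistics* 3:557–624.

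Bertail, P.; Politis, D. N.; and Romano, J. P. 1999. On subsampling estimators with unknown rate of convergence. *JASA* 94:569–579.

Chickering, D. M. 2002. Optimal structure identification with greedy search. *JMLR* 3:507–554.

Chickering, D. M., and Meek, C. 2002. Finding optimal Bayesian networks. In *UAI*, 94–102.

Davezies, L.; D'Haultfœuille, X.; and Guyonvarch, Y. 2021. Empirical process results for exchangeable arrays. *Annals of Statistics* 49:845–862.

Gao, X., and Song, P. X.-K. 2010. Composite likelihood Bayesian information criteria for model selection in high-dimensional data. *JASA* 105:1531–1540.

Hoeffding, W. 1948. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics* 19:293–325.

Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *JASA* 58:13–30.

Jaeger, M., and Schulte, O. 2020. A complete characterization of projectivity for statistical relational models. In *IJCAI*. arXiv:2004.10984.

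Janson, S., and Nowicki, K. 1991. The asymptotic distributions of generalized U-statistics with applications to random graphs. *Probability Theory and Related Fields* 90:341–375.

Jensen, D., and Neville, J. 2002. Linkage and autocorrelation cause feature selection bias in relational learning. In *ICML*.

Kallenberg, O. 2005. *Probabilistic Symmetries and Invariance Principles*. Springer.

Le Minh, T. 2026. Uniform inference for U-statistics of exchangeable arrays under degeneracy. arXiv:2611.11388.

McDiarmid, C. 1989. On the method of bounded differences. In *Surveys in Combinatorics*, 148–188.

Menzel, K. 2021. Bootstrap with cluster-dependence in two or more dimensions. *Econometrica* 89:2143–2188.

Schulte, O. 2011. A tractable pseudo-likelihood function for Bayes nets applied to relational data. In *SIAM SDM*, 462–473.

Schulte, O., and Gholami, S. n.d. Consistent Bayesian network scores for multi-relational data. Manuscript, Simon Fraser University.

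Schulte, O., and Gholami, S. 2017. Locally consistent Bayesian network scores for multi-relational data. In *IJCAI*, 2693–2700.

Shao, J. 1996. Bootstrap model selection. *JASA* 91:655–665.

van der Vaart, A. W. 1998. *Asymptotic Statistics*. Cambridge University Press.

Varin, C., and Vidoni, P. 2005. A note on composite likelihood inference and model selection. *Biometrika* 92:519–528.
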